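\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=1in,bottom=1.25in,left=0.9in,right=0.9in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator*{\maxobj}{maximize}
\DeclareMathOperator*{\minobj}{minimize}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\RB}{\textup{RB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short derivation of the second-order index for routing to finite-buffer Markovian multiserver queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem behind the second-order index policy of Ni\~no-Mora (2012) for routing Poisson traffic to parallel M/M/$m$/$n$ queues. The theorem states that the discounted admission control problem of each queue is indexable, identifies the first-order term of its index as the discount rate vanishes, and evaluates that term in closed form. The original proof rests on the polyhedral theory of partial conservation laws. The proof given here sums the differenced Bellman equations against positive weights, and reads off the optimal action in every state from the resulting identity. It needs no prior result on threshold policies or on the shape of the value function, and it treats the discounted and average criteria together. It holds for all positive arrival and service rates and all $1 \leqslant m \leqslant n < \infty$.
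\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns a Markov decision process (MDP) in which jobs arrive as a Poisson stream and must be dispatched at once to one of several parallel queues. Each queue has a pool of exponential servers and room for finitely many jobs. A job is lost if every queue is full, and the dispatcher wants to keep the long-run loss rate low.

The restless bandit (RB) approach of \citet{whit88} produces a heuristic for this problem by studying each queue alone. The queue earns one unit per completed job and a subsidy per rejected job. Its \emph{index} in a given state is the subsidy at which admission and rejection break even, and the queue is \emph{indexable} if comparing the subsidy with the index always determines the optimal actions.

\citet{nm12} observed that the average-reward index equals $1$ in every state, and so cannot rank the queues. He proved that the problem with discount rate $\alpha > 0$ is indexable, that its index has the form $1 - \theta^{\RB}(x)\alpha + o(\alpha)$, and that the \emph{second-order index} $\theta^{\RB}(x)$ is the index of an average holding cost problem, for which he gave a closed formula. His policy sends each job to a nonfull queue of least second-order index. These results, which are Propositions 3.6 and 3.7 in the arXiv version of that paper, form its main theorem and are the subject of this one.

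\subsection{Prior Work on Indexability of Admission Control}
\label{s:prior}
The proof in \citet{nm12} converts throughput rewards into holding costs by an accounting identity. It then takes three results from \citet{nm02}: indexability of the discounted holding cost problem, convergence of its index to an average-cost index, and a representation of the latter by steady-state performance measures. These results contain the difficulty. They rest on the theory of \emph{partial conservation laws} (PCLs) of \citet{nm01,nm02}. In that theory one shows that marginal workloads are positive for every threshold policy, shows that an adaptive-greedy algorithm generates its output in monotone order, and then applies a general indexability theorem proved by linear programming duality. The idea of breaking ties by a second-order index is due to \citet{nm06}.

The other established route, surveyed in \citet[Sec.\ 5]{nm23}, is to prove that threshold policies are optimal, find the best threshold for each subsidy, and show that it moves monotonically. The first step usually propagates convexity through value iteration, as in \citet{stid85}. \citet{bp17} follow this route for a processor-sharing queue.

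Under the average criterion, threshold policies can be compared through their steady-state distributions. This idea goes back to \citet{naor69} and, for several servers, to \citet{knud72}. For average-criterion routing indices see \citet{gko09} and \citet{skh20}, and for a general steady-state treatment see \citet{agv19}. Steady-state comparisons do not settle the discounted problem, in which transient behavior matters, and it is the discounted problem that defines $\theta^{\RB}(x)$.

\subsection{Goals and Contributions}
\label{s:goals}
Our goal is a self-contained proof of the whole theorem that is simpler than either route. The contributions are as follows.
\begin{enumerate}
\item A direct proof of indexability. One telescoping identity and two short inductions (Lemma \ref{l:sign}) replace the PCL theory. No policy is evaluated, no convexity is proved, and problems with different subsidies are never compared. The only results assumed are the textbook optimality equations for finite MDPs.
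\item A single formula for all $\alpha \geqslant 0$. The holding cost index is the reciprocal of a weighted mean of the numbers $\alpha + \delta_y$, where $\delta_y$ is the increase in service rate from state $y$ to state $y+1$. Its monotonicity, its limit as $\alpha \searrow 0$, and the closed form of $\theta^{\RB}(x)$ all follow from this formula.
\end{enumerate}
Two ingredients are classical: differencing the Bellman equation, and summing a three-term recurrence against a solution of its adjoint (the discrete Lagrange identity). What is new, to the best of our knowledge, is the observation that the nonlinear terms left by this summation have signs that determine the optimal actions. We do not address the near-optimality of the routing policy, which is a numerical finding in \citet{nm12}, or that paper's separate results on performance bounds, Bernoulli splitting and policy improvement.

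\subsection{Organization of the Paper}
Section \ref{s:model} defines the single-queue problems and their indices. Section \ref{s:index} proves the theorem, as Propositions \ref{p:index} and \ref{p:closed}, and notes that the indexability argument extends to state-dependent rates. Section \ref{s:concl} contains closing remarks.

\section{Model Description}
\label{s:model}
The index of a queue does not depend on the other queues, so we fix one queue and omit its label. It has arrival rate $\lambda > 0$, $m \geqslant 1$ servers of rate $\mu > 0$, and room for $n$ jobs, waiting or in service, with $m \leqslant n < \infty$. Write
\[
\bar\mu_x \triangleq \min(x,m)\,\mu, \qquad
\delta_x \triangleq \bar\mu_{x+1} - \bar\mu_x =
\begin{cases} \mu, & x < m, \\ 0, & x \geqslant m. \end{cases}
\]
The state $X(t) \in \{0,\ldots,n\}$ is the number of jobs present. The action is $A(t) = 1$ if arrivals are being rejected and $A(t) = 0$ if they are being admitted, with rejection compulsory in state $n$. In state $x$ and under action $a$, the state goes up by one at rate $\lambda(1-a)$ and down by one at rate $\bar\mu_x$.

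We consider three problems over stationary randomized policies $\pi$. The first is the discounted throughput problem with discount rate $\alpha > 0$ and rejection subsidy $\eta \in \mathbb{R}$,
\begin{equation}
\label{e:thr}
\maxobj_{\pi} \; \Ex_x^\pi\left[\int_0^\infty e^{-\alpha t}\big\{\bar\mu_{X(t)} + \eta\lambda A(t)\big\}\,dt\right].
\end{equation}
The others are the discounted and average holding cost problems with rejection charge $\nu \in \mathbb{R}$,
\begin{gather}
\label{e:hold}
\minobj_{\pi} \; \Ex_x^\pi\left[\int_0^\infty e^{-\alpha t}\big\{X(t) + \nu\lambda A(t)\big\}\,dt\right], \\
\label{e:avg}
\minobj_{\pi} \; \Ex^\pi\big[\widetilde X + \nu\lambda\widetilde A\big],
\end{gather}
where $(\widetilde X,\widetilde A)$ has the steady-state distribution. That distribution is unique because state $0$ is reachable from every state under every policy, i.e., the MDP is unichain.

An action is \emph{optimal in state $x$} if it attains the optimum in the optimality equation at $x$, stated in Section \ref{s:oe}. Problem \eqref{e:thr} is \emph{indexable}, with index $\eta^{\RB}(x;\alpha)$, if for every $\eta \in \mathbb{R}$ and $0 \leqslant x < n$ rejection is optimal in state $x$ iff $\eta^{\RB}(x;\alpha) \leqslant \eta$. Problems \eqref{e:hold} and \eqref{e:avg} are indexable, with indices $\nu^{\RB}(x;\alpha)$ and $\nu^{\RB}(x)$, if for every $\nu \in \mathbb{R}$ and $0 \leqslant x < n$ rejection is optimal in state $x$ iff the index is at least $\nu$. The \emph{second-order index} is the coefficient $\theta^{\RB}(x)$ in the expansion
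\begin{equation}
\label{e:theta}
\eta^{\RB}(x;\alpha) = 1 - \theta^{\RB}(x)\,\alpha + o(\alpha), \qquad \alpha \searrow 0,
\end{equation}
whose existence is part of what must be proved.

\section{RB Index Analysis}
\label{s:index}

\subsection{Optimality Equations}
\label{s:oe}
Each of the three problems maximizes a reward that accrues at a rate $R(x) + w\lambda a$. For \eqref{e:thr} take $R(x) = \bar\mu_x$ and $w = \eta$. For \eqref{e:hold} and \eqref{e:avg} take $R(x) = -x$ and $w = -\nu$. Let $\alpha = 0$ stand for the average criterion. The optimality equations are then
\begin{equation}
\label{e:bell}
\gamma + \alpha V(x) = R(x) + \bar\mu_x\big[V(x-1) - V(x)\big] + \lambda\max\big\{w,\,V(x+1) - V(x)\big\}, \qquad 0 \leqslant x \leqslant n,
\end{equation}
where the service term is absent at $x = 0$, the maximum is replaced by $w$ at $x = n$, and $\gamma = 0$ if $\alpha > 0$.

We use two standard facts on finite MDPs \citep[Secs.\ 6.2, 8.4 and 11.5]{put94}. For $\alpha > 0$, the optimal value function is the unique solution of \eqref{e:bell}, and a stationary policy is optimal from all initial states iff it uses only actions attaining the maximum. For $\alpha = 0$, since the MDP is unichain, \eqref{e:bell} has a solution $(\gamma,V)$, the number $\gamma$ is the optimal average reward, and any stationary policy using only such actions attains it.

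Fix any solution of \eqref{e:bell}, and define the \emph{advantage of admission}
\[
z_x \triangleq V(x+1) - V(x) - w \quad (0 \leqslant x < n), \qquad z_{-1} \triangleq z_n \triangleq 0.
\]
In a state $0 \leqslant x < n$, rejection is optimal iff $z_x \leqslant 0$, and admission is optimal iff $z_x \geqslant 0$. Write $z^{\pm} \triangleq \max(\pm z,0)$ and $c_y \triangleq R(y+1) - R(y)$. The right-hand side of \eqref{e:bell} equals $R(x) - \bar\mu_x(z_{x-1} + w) + \lambda(w + z_x^+)$ for all $0 \leqslant x \leqslant n$. Subtracting the equation at $y$ from that at $y+1$ therefore gives
\begin{equation}
\label{e:diff}
c_y - (\alpha + \delta_y)w = (\alpha + \bar\mu_{y+1})z_y - \bar\mu_y z_{y-1} + \lambda\big(z_y^+ - z_{y+1}^+\big), \qquad 0 \leqslant y < n.
\end{equation}

\subsection{A Weighted Sum Determines the Optimal Actions}
\label{s:sign}
We choose weights that would make \eqref{e:diff} telescope if every $z_y$ were nonnegative. With $\Delta g_y \triangleq g_y - g_{y-1}$, define them by
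\begin{equation}
\label{e:g}
g_{-1} = 0, \qquad g_0 = 1, \qquad \bar\mu_{y+1}\,\Delta g_{y+1} = \lambda\,\Delta g_y + \alpha g_y \quad (0 \leqslant y < n).
\end{equation}
By induction, $g_y > 0$ and $\Delta g_y > 0$ for $0 \leqslant y \leqslant n$. Put
\begin{equation}
\label{e:W}
W(x) \triangleq \frac{\sum_{y=0}^{x} g_y c_y}{\sum_{y=0}^{x} g_y(\alpha + \delta_y)}, \qquad 0 \leqslant x < n.
\end{equation}
The denominator is at least $\alpha + \delta_0 > 0$, and $W$ does not depend on $w$.

\begin{lemma}
\label{l:sign}
Let $\alpha \geqslant 0$, and suppose that $W$ is nonincreasing. Then, for every $w \in \mathbb{R}$ and every solution of \eqref{e:bell},
\[
\sgn z_x = \sgn\big(W(x) - w\big), \qquad 0 \leqslant x < n.
\]
\end{lemma}

\begin{proof}
Let $F_y \triangleq \bar\mu_{y+1}g_{y+1}z_y - \lambda g_y z_{y+1}^+$, so that $F_{-1} = 0$. The recursion \eqref{e:g} can be written as
\begin{equation}
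\label{e:g2}
(\alpha + \bar\mu_{y+1})g_y = \bar\mu_{y+1}g_{y+1} - \lambda\,\Delta g_y.
\end{equation}
Multiplying \eqref{e:diff} by $g_y$, and using \eqref{e:g2} and $g_y z_y^+ = g_{y-1}z_y^+ + \Delta g_y\,z_y^+$, we get
\[
g_y\big[c_y - (\alpha + \delta_y)w\big] = F_y - F_{y-1} + \lambda\,\Delta g_y\,(z_y^+ - z_y).
\]
Let $S_x$ be the sum of the left-hand side over $0 \leqslant y \leqslant x$. Since $z^+ - z = z^-$,
\begin{equation}
\label{e:key}
S_x = \bar\mu_{x+1}g_{x+1}z_x - \lambda g_x z_{x+1}^+ + \lambda\sum_{y=0}^{x}\Delta g_y\,z_y^-, \qquad 0 \leqslant x < n.
\end{equation}
By \eqref{e:W}, $S_x$ has the sign of $W(x) - w$. Hence the states with $S_x \leqslant 0$ form a final segment of $\{0,\ldots,n-1\}$, and those with $S_x \geqslant 0$ form an initial segment. Either may be empty.

On the final segment, use induction downwards, starting from $z_n = 0$. If $z_{x+1} \leqslant 0$, then \eqref{e:key} gives
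\begin{equation}
\label{e:down}
\bar\mu_{x+1}g_{x+1}z_x \leqslant S_x \leqslant 0.
\end{equation}
So $z_x \leqslant 0$, and \eqref{e:down} holds on the whole segment.

On the initial segment, use induction upwards. Suppose that $z_y \geqslant 0$ for $0 \leqslant y < x$. If $z_x$ were negative, \eqref{e:key} and \eqref{e:g2} would give $S_x \leqslant (\alpha + \bar\mu_{x+1})g_x z_x < 0$, a contradiction. So $z_x \geqslant 0$, the sum in \eqref{e:key} vanishes, and
\begin{equation}
\label{e:up}
\bar\mu_{x+1}g_{x+1}z_x \geqslant S_x \geqslant 0
\end{equation}
on the whole segment. By \eqref{e:down} and \eqref{e:up}, $z_x$ is negative, zero or positive exactly when $S_x$ is.
\end{proof}

\subsection{Indexability and the Second-Order Index}
\label{s:main}
The lemma now settles all three problems.

\begin{proposition}
\label{p:index}
\begin{itemize}
\item[\textup{(a)}] For every $\alpha > 0$, problem \eqref{e:hold} is indexable, with index
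\begin{equation}
\label{e:nu}
\nu^{\RB}(x;\alpha) = \frac{\sum_{y=0}^{x} g_y}{\sum_{y=0}^{x} g_y(\alpha + \delta_y)}, \qquad 0 \leqslant x < n.
\end{equation}
Problem \eqref{e:avg} is indexable, and its index $\nu^{\RB}(x)$ is given by \eqref{e:nu} with $\alpha = 0$. Both indices are nondecreasing in $x$.
\item[\textup{(b)}] For every $\alpha > 0$, problem \eqref{e:thr} is indexable, with index $\eta^{\RB}(x;\alpha) = 1 - \alpha\,\nu^{\RB}(x;\alpha)$.
\item[\textup{(c)}] As $\alpha \searrow 0$, $\eta^{\RB}(x;\alpha) = 1 - \nu^{\RB}(x)\,\alpha + O(\alpha^2)$. Thus \eqref{e:theta} holds with $\theta^{\RB}(x) = \nu^{\RB}(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\alpha \geqslant 0$, denote by $N(x;\alpha) > 0$ the right-hand side of \eqref{e:nu}. Its reciprocal is the $g$-weighted mean of the first $x+1$ terms of the nonincreasing sequence $\alpha + \delta_y$. Appending a term that is no larger than the earlier ones cannot raise the mean, so $N(x;\alpha)$ is nondecreasing in $x$.

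In problems \eqref{e:hold} and \eqref{e:avg} we have $c_y = -1$, so $W(x) = -N(x;\alpha)$. In problem \eqref{e:thr} we have $c_y = \delta_y$, so $W(x) = 1 - \alpha N(x;\alpha)$. In each case $W$ is nonincreasing, and Lemma \ref{l:sign} shows that rejection is optimal in state $x$ iff $W(x) \leqslant w$. Taking $w = -\nu$ gives (a), and taking $w = \eta$ gives (b).

By \eqref{e:g}, each $g_y$ is a polynomial in $\alpha$. Hence $N(x;\alpha)$ is a rational function of $\alpha$ whose denominator is positive at $0$. So $N(x;\alpha) = N(x;0) + O(\alpha)$, which gives (c).
\end{proof}

For problem \eqref{e:avg}, one might instead call rejection optimal in state $x$ whenever some average-optimal stationary policy rejects there. Part (a) holds under this reading too. If $\nu^{\RB}(x) \geqslant \nu$, such a policy exists by Section \ref{s:oe}. If $\nu^{\RB}(x) < \nu$, then $z_y > 0$ for all $0 \leqslant y \leqslant x$. Averaging \eqref{e:bell} in steady state shows that a policy $\pi$ misses the optimum by $\lambda\,\Ex^\pi[z_{\widetilde X}^+ - (1-\widetilde A)z_{\widetilde X}]$, the mean of a nonnegative variable. If $\pi$ ever rejects in state $x$, the lowest state in which it rejects with positive probability is recurrent and at most $x$, so this mean is positive.

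\subsection{Computation and a Closed Formula}
\label{s:closed}
For any $\alpha \geqslant 0$, formulae \eqref{e:g} and \eqref{e:nu} give all $n$ index values in $O(n)$ arithmetic operations. At $\alpha = 0$ the sums can be evaluated. Let $r \triangleq \lambda/\mu$ and $\rho \triangleq r/m$, and define the Erlang functions by
\[
B_m(r) \triangleq \frac{r^m/m!}{\sum_{y=0}^{m} r^y/y!}, \qquad
C_m(r) \triangleq \frac{m B_m(r)}{m - r + r B_m(r)}.
\]
The proof below shows that the last denominator is positive for every $r > 0$.

\begin{proposition}
\label{p:closed}
For $0 \leqslant x < m$, $\theta^{\RB}(x) = 1/\mu$. For $m \leqslant x < n$, with $j \triangleq x - m + 1$,
\[
m\mu\,\theta^{\RB}(x) =
\begin{cases}
\displaystyle \frac{\rho\,C_m(r)\,(\rho^{j} - 1)}{(\rho-1)^2} - \frac{x+1-r}{\rho-1}, & \rho \neq 1, \\[3mm]
\displaystyle m + \tfrac12\,j\,\big(j + 1 + 2m\,C_m'(m)\big), & \rho = 1.
\end{cases}
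\]
\end{proposition}

\begin{proof}
By Proposition \ref{p:index}, $\theta^{\RB}(x)$ is given by \eqref{e:nu} with $\alpha = 0$. This is $1/\mu$ for $x < m$, while for $x \geqslant m$,
\begin{equation}
\label{e:sum}
\mu\,\theta^{\RB}(x) = 1 + \frac{1}{G}\sum_{y=m}^{x} g_y, \qquad G \triangleq \sum_{y=0}^{m-1} g_y > 0.
\end{equation}
At $\alpha = 0$, \eqref{e:g} gives $g_y = p_0 + \cdots + p_y$, where $p_y = r^y/y!$ for $y \leqslant m$ and $p_y = p_m\rho^{y-m}$ for $y \geqslant m$. In particular, $B_m(r) = p_m/g_m$. Let $q \triangleq g_{m-1}/p_m$. Since $y p_y = r p_{y-1}$ for $1 \leqslant y \leqslant m$,
\[
G = \sum_{y=0}^{m}(m-y)p_y = m g_m - r g_{m-1} = m p_m\big[1 + (1-\rho)q\big].
\]
Hence $m - r + rB_m(r) = G/g_m > 0$, and
\begin{equation}
\label{e:C}
C_m(r) = \frac{m p_m}{G} = \frac{1}{1 + (1-\rho)q}.
\end{equation}
As $g_{m-1+i} = p_m(q + 1 + \rho + \cdots + \rho^{i-1})$ for $i \geqslant 1$, equation \eqref{e:sum} becomes
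\[
m\mu\,\theta^{\RB}(x) = m + \sum_{i=1}^{j} C_m(r)\big(q + 1 + \rho + \cdots + \rho^{i-1}\big).
\]

If $\rho \neq 1$, the $i$th summand equals $(C_m(r)\rho^i - 1)/(\rho-1)$ by \eqref{e:C}. Summing the geometric series and using $m - j/(\rho-1) = -(x+1-r)/(\rho-1)$ gives the first formula.

If $\rho = 1$, then $C_m(m) = 1$ and the sum is $jq + j(j+1)/2$. Since $q$ is a smooth function of $r > 0$, differentiating \eqref{e:C} at $r = m$ gives $m\,C_m'(m) = q$, and the second formula follows.
\end{proof}

This completes the proof of the theorem.

\subsection{State-Dependent Rates and Convex Costs}
\label{s:ext}
The argument does not owe its brevity to the M/M/$m$/$n$ structure. Consider a birth--death admission control model on $\{0,\ldots,n\}$, of the kind analyzed through PCLs in \citet[Sec.\ 7]{nm02}. It has arrival rates $\lambda_x > 0$, service rates $\bar\mu_0 = 0$ and $\bar\mu_x > 0$ for $x \geqslant 1$, and cost rate $h(x) + \nu\lambda_x a$. Redefine
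\[
\delta_y \triangleq (\bar\mu_{y+1} - \lambda_{y+1}) - (\bar\mu_y - \lambda_y).
\]
Assume that $h$ is convex and nondecreasing, and that $\delta_y$ is nonnegative and nonincreasing with $\delta_0 > 0$.

With $R = -h$ and $w = -\nu$, equation \eqref{e:diff} holds with last term $\lambda_y z_y^+ - \lambda_{y+1}z_{y+1}^+$. Section \ref{s:sign} then applies word for word, with $\lambda\,\Delta g_y$ replaced by $\lambda_y\,\Delta g_y$ and $\lambda g_y z_{y+1}^+$ by $\lambda_{y+1}g_y z_{y+1}^+$. Here
\[
-W(x) = \frac{\sum_{y=0}^{x} g_y\,[h(y+1) - h(y)]}{\sum_{y=0}^{x} g_y(\alpha + \delta_y)}.
\]
Dividing both sums by $\sum_{y=0}^x g_y$ exhibits this as a nonnegative nondecreasing weighted mean divided by a positive nonincreasing one. So $W$ is nonincreasing, and the model is indexable with index $-W(x)$ for every $\alpha \geqslant 0$.

\section{Conclusions}
\label{s:concl}
This paper has derived the second-order routing index of \citet{nm12} for M/M/$m$/$n$ queues directly from the optimality equations. The proof rests on identity \eqref{e:key}. One of its two nonlinear terms vanishes where rejection is optimal in the next state, and the other vanishes where admission is optimal in all states up to the current one. Each is therefore removed by an induction from one end of the buffer. The only model-specific fact to check is that a ratio of weighted sums is monotone.

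The telescoping uses the fact that the state moves by one step at a time. We do not know whether a comparable identity exists for batch arrivals or nonexponential service times.

\end{document}
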